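# IDENTIFICATION OF LIPSCHITZ ANISOTROPIC COEFFICIENTS FROM LOCAL GENERALIZED DERIVATIVES OF THE NONDEGENERATE OBSTACLE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rauls and Ulbrich showed that the Dirichlet problem on the inactive set defines a Bouligand generalized derivative for the solution operator of the obstacle problem, even if the controls act only on a small open set $\omega$. We prove that these derivatives, or equivalently the states, observed only on $\omega$, determine the underlying problem. We consider the zero obstacle, a bounded and uniformly negative load, and the operator $-\operatorname{div}(\sigma\nabla\,\cdot\,)$ on a bounded Lipschitz domain in $\mathbb R^d$, $d\ge2$. The matrix $\sigma$ is symmetric, bounded, measurable and uniformly elliptic, and is assumed to have the unique continuation property. This includes all Lipschitz matrices. We show that the domain, the matrix and the load are determined up to a bi-Lipschitz change of variables. Controls subject to a bound that exceeds the size of the load on $\omega$ determine the coefficients on exactly the region that they lift off the obstacle. For $d\ge3$, uniqueness fails for some matrices that are Hölder continuous with every exponent below one. We also determine a Lipschitz matrix and an obstacle with bounded, uniformly positive $-\operatorname{div}(\sigma\nabla\psi)$, up to a change of variables, from measurements on any open part of the boundary.

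**Key words.** obstacle problem, Bouligand generalized derivative, sparse controls, parameter identification, anisotropic Calderón problem, order isomorphism, Hele-Shaw flow

**AMS subject classifications.** 35R30, 35J86, 49J40, 49J52, 35R35, 47B65

## 1. Introduction

We study an inverse problem for the variational inequality

$$
\begin{aligned}
&\text{Find } y\in K:=\{z\in H_0^1(\Omega): z\ge0\},\\
&\langle Ly+\rho-u,\,z-y\rangle\ge0\quad\text{for all } z\in K,
\end{aligned}\tag{1.1}
$$

where $L=-\operatorname{div}(\sigma\nabla\,\cdot\,)$. Throughout, $\Omega\subset\mathbb R^d$, $d\ge 2$, is a bounded connected Lipschitz domain, $\sigma\in L^\infty(\Omega)^{d\times d}$ is symmetric and uniformly positive definite, and $\rho\in L^\infty(\Omega)$ has a positive essential infimum. We call such a triple $(\Omega,\sigma,\rho)$ a *medium*. The control $u\ge0$ is bounded and acts on a nonempty connected open set $\omega\subset\Omega$, which may be arbitrarily small. We write $S(u)$ for the solution of (1.1) and $D(u):=\{S(u)>0\}$ for the inactive set.

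A model case is the injection of a fluid into a dry porous material. There $\sigma$ is the permeability, $\rho$ the porosity, $u$ the injected volume density, $S(u)$ the time integral of the pressure and $D(u)$ the wet region, cf. [10]. An obstacle $\psi\in H_0^1(\Omega)$ with $L\psi=\rho$ also leads to (1.1), after $\psi$ is subtracted from the state.

The operator $S$ is in general not differentiable. Rauls and Ulbrich [24, Thm. 5.6] proved that the solution $\Xi(u;h)$ of

$$
\begin{aligned}
&\text{Find }\xi\in H_0^1(D(u)),\\
&\langle L\xi-h,z\rangle=0\quad\text{for all } z\in H_0^1(D(u))
\end{aligned}\tag{1.2}
$$

defines an element $\Xi(u;\cdot)$ of the Bouligand generalized differential $\partial_BS(u)$, also for sparse controls. Their proof follows the spaces $H_0^1(D(u))$ along increasing sequences of controls.

In parameter identification the medium is unknown, and the state can often be observed only where the control acts. We ask how much of the medium these local observations determine. It turns out that the increasing families of spaces in [24] carry enough information to recover all of it. The following is a special case of Theorem 5.4.

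**Theorem 1.1.** *Let $(\Omega_j,\sigma_j,\rho_j)$, $j=1,2$, be media with locally Lipschitz matrices $\sigma_j$, and let $\omega\subset\Omega_1\cap\Omega_2$ be nonempty, open and connected. Then*

$$S_1(u)=S_2(u)\ \text{ on }\omega\qquad\text{for all } u\in L^\infty(\omega),\ u\ge0,$$

*holds if and only if there is a bi-Lipschitz map $F$ of $\Omega_1$ onto $\Omega_2$ with $F=\mathrm{id}$ on $\omega$ and*

$$
\sigma_2\circ F=\frac{DF\,\sigma_1\,DF^\top}{|\det DF|},\qquad \rho_2\circ F=\frac{\rho_1}{|\det DF|}\qquad\text{a.e.}\tag{1.3}
$$

Theorem 5.4 is stronger in two respects. First, Lipschitz continuity is replaced by the unique continuation property, and no regularity of $\sigma_j$ is used beyond it. Second, it allows a control constraint $0\le u\le M$ with $M>\|\rho_j\|_{L^\infty(\omega)}$. The data then determine the medium on $D(M\chi_\omega)$, and they do not depend on the medium outside this set.

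For scalar coefficients with unique continuation, $F$ is the identity (Corollary 5.5). For $d\ge3$, Theorem 1.1 becomes false if Lipschitz continuity is weakened to Hölder continuity with all exponents below one (Proposition 5.6). Theorem 5.7 gives the corresponding uniqueness result for Lipschitz matrices, uniformly superharmonic obstacles and partial boundary data.

The proof has three steps.

1. If $D(u)\subset D(u')$, the energy inner product of $\Xi(u;h)$ and $\Xi(u';h')$ is an integral over $\omega$, so it can be observed. Along one increasing family of controls, the free boundary sweeps through the medium and these derivatives span the energy space. Equal data therefore give a unitary map between the two energy spaces.
2. The inclusion $D(u)\subset D(u')$ can itself be read off from the data, also for controls that are not ordered. Applying this to suitable sign-changing perturbations, we show that the unitary map preserves the pointwise order.
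3. Using unique continuation once more, we show that this order isomorphism is the composition with a change of variables.

No regularity of the free boundary is needed.

We now compare with earlier work. Differentiability of $S$ and its generalized derivatives are studied in [21, 24, 25]. For coefficient identification in variational inequalities from interior measurements, see [15, 16]. The closest result is due to Cârstea, Lassas, Lu, Oksanen and Zhao [7]. For the classical obstacle problem, in which the operator is known, they use a one-sided linearization to determine a strictly superharmonic obstacle from the Dirichlet-to-Neumann map. Signorini obstacles are identified in [9]. Here the anisotropic operator is unknown as well.

The linear counterpart of our question is the anisotropic Calderón problem. Uniqueness is known for analytic metrics [19] and for measurable coefficients in the plane [3]; see [27] for local data in the plane. For $d\ge 3$ it is known for scalar Lipschitz conductivities and full data [6]. Recent preprints treat smooth metrics and data on a boundary patch [22, 26]. Uniqueness fails for Hölder continuous metrics and partial data [8], and for bounded measurable conductivities and full data [23].

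Our data contain the linear data in the limit of large controls. Thus, for unbounded controls, uniqueness of $\sigma$ is not new where a linear theorem applies. To our knowledge, no linear theorem covers general Lipschitz matrices for $d\ge3$, even with full data. Nonlinearity has been used as a tool for semilinear elliptic equations in [11, 18], through higher order linearization and for smooth coefficients. Our argument is different, and it says nothing about the linear problem itself.

Each of our steps has a precursor. Recovering interior inner products from data is the starting point of the boundary control method for waves [4]. Detecting inclusions by inequalities between quadratic forms is the idea of the monotonicity method [14]. The passage from order isomorphisms to point maps is familiar from [2].

The paper is organized as follows. Section 2 treats linear Dirichlet problems and contains the inclusion test. Section 3 collects properties of (1.1). In section 4 we study the spaces $H_0^1(D(u))$ along an increasing family of controls. Section 5 contains the three steps, the main result and its consequences.

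**Changes of variables and unique continuation.** We fix the two notions that appear in the main result.

**Definition 1.2.** *Let $O_j\subset\Omega_j$ be open. A change of variables $F\colon O_1\to O_2$ is a homeomorphism such that $F$ and $F^{-1}$ are locally Lipschitz and (1.3) holds a.e. in $O_1$.*

**Definition 1.3.** *A function $v\in H^1_{\mathrm{loc}}(W)$ is called harmonic in the open set $W$ if $Lv=0$ weakly in $W$. The matrix $\sigma$ has the unique continuation property (UCP) in an open set $O\subset\Omega$ if, for every connected open $W\subset O$, a harmonic function in $W$ that vanishes on a nonempty open subset vanishes on $W$.*

*Remark 1.4.*

1. The UCP holds if $\sigma$ is locally Lipschitz [12]. For $d=2$ it always holds [1].
2. It also holds if $\sigma$ is piecewise Lipschitz in the following sense: every point has a neighborhood that a Lipschitz graph divides into two connected parts, on each of which $\sigma$ is Lipschitz. Indeed, let $Z$ be the largest open set on which a harmonic function $v$ in $W$ vanishes, and suppose that $x\in W\cap\partial Z$. Take a small such neighborhood $N\subset W$ of $x$. Then $Z$ meets one of the two parts, and $v$ vanishes on that part by item 1. So $v$ solves in $N$ the equation whose matrix is a Lipschitz extension of $\sigma$ from the other part. Item 1 gives $v=0$ near $x$, a contradiction.

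## 2. Dirichlet problems on open subsets

### 2.1. Potentials and projections

We equip $H_0^1(\Omega)$ with the inner product

$$a(v,w):=\int_\Omega\sigma\nabla v\cdot\nabla w$$

and its norm $\|\cdot\|$. Functions on subsets of $\Omega$ are extended by zero. For open $D\subset\Omega$, let $P_D$ be the orthogonal projection onto $H_0^1(D)$. For $g\in L^\infty(\Omega)$, let $G_Dg\in H_0^1(D)$ solve $LG_Dg=g$ in $D$. Then

$$
G_D=P_DG_\Omega,\qquad a(G_Dg,v)=\int_\Omega g\,P_Dv\quad\text{for all }v\in H_0^1(\Omega),\tag{2.1}
$$

and $(I-P_D)v$ is harmonic in $D$. We use the following standard facts.

* **(F1)** A function $v\in H_0^1(\Omega)$ belongs to $H_0^1(D)$ if and only if it vanishes quasi-everywhere (q.e.) outside $D$, see [24, Lem. 2.11]. In particular, $|v|\le w\in H_0^1(D)$ implies $v\in H_0^1(D)$.
* **(F2)** The gradient of $v$ vanishes a.e. on $\{v=0\}$. Hence $vw=0$ a.e. implies $a(v,w)=0$.
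* **(F3)** The function $G_Dg$ is bounded and continuous in $D$, and $G_\Omega g$ is continuous on $\overline\Omega$ and zero on $\partial\Omega$. If $D$ is connected and $g\ge0$ does not vanish a.e. on $D$, then $G_Dg>0$ in $D$. On compact subsets, harmonic functions and nonnegative subsolutions are bounded by a constant times their $L^2$ norm. See [13, Chap. 8].

**Lemma 2.1.** *Let $W\Subset D$ be open sets and $v\in H_0^1(D)\cap C(D)$. If $Lv\ge0$ in $D\setminus\overline W$ and $v>0$ on $\partial W$, then $v\ge0$ on $D\setminus W$.*

*Proof.* The negative part $v^-$ vanishes near $\partial W$. Hence $w:=v^-\chi_{D\setminus W}$ belongs to $H_0^1(D\setminus\overline W)$, and $0\le a(v,w)=-\|w\|^2$. ∎

**Lemma 2.2.** *Let $D\subset\Omega$ be open and connected, and let $B_r(x)\Subset D$. There is $g\in L^\infty(D)$ with $(G_Dg)(x)>0$ and $G_Dg\le0$ on $D\setminus B_r(x)$.*

*Proof.* Put $B:=B_{r/2}(x)$, and let $v_n\in H_0^1(D)$ solve $Lv_n+n\chi_{D\setminus B}v_n=\chi_B$. The weak maximum principle gives $G_B1\le v_n\le G_D1$, so $Lv_n\in L^\infty(D)$. Testing with $v_n$ shows that $v_n\to0$ in $L^2(D\setminus B)$. Since $v_n$ is a nonnegative subsolution in $D\setminus\overline B$, it tends to zero uniformly on $\partial B_r(x)$.

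Choose $\lambda>0$ with $\lambda(G_D1)(x)<(G_B1)(x)$. For large $n$, the function $v_n-\lambda G_D1$ is positive at $x$ and negative on $\partial B_r(x)$. By Lemma 2.1, applied to its negative, it is nonpositive outside $B_r(x)$. ∎

### 2.2. Runge approximation and an inclusion test

For open $W\subset\Omega$ we set

$$N(W):=\{v\in H_0^1(\Omega):v=0\text{ a.e. on }W\},\qquad \mathcal K(W):=\big(H_0^1(W)+N(W)\big)^\perp .$$

The next lemma is the classical duality argument for Runge approximation, in a form that needs no regularity of $\partial W$.

**Lemma 2.3.** *Let $W\subset\Omega$ be open and connected, let $\sigma$ have the UCP in $W$, and let $B\subset W$ be open and nonempty. Then $(I-P_W)G_\Omega\varphi\in\mathcal K(W)$ for all $\varphi\in L^\infty(W)$, and the functions $(I-P_W)G_\Omega h$ with $h\in L^\infty(B)$ are dense in $\mathcal K(W)$.*

*Proof.* The function $(I-P_W)G_\Omega\varphi=G_\Omega\varphi-G_W\varphi$ is orthogonal to $H_0^1(W)$. For $v\in N(W)$ we have $a(G_\Omega\varphi,v)=\int\varphi v=0$, and $a(G_W\varphi,v)=0$ by (F2). This proves the first claim.

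If $v$ is orthogonal to $(I-P_W)G_\Omega h$ for all $h\in L^\infty(B)$, then $(I-P_W)v=0$ on $B$. By the UCP, $(I-P_W)v\in N(W)$. Thus $v\in H_0^1(W)+N(W)$, which proves the density. ∎

For open $D\supset\omega$ we consider the quadratic form

$$Q_D(h):=\int_\omega h\,G_Dh=\|P_DG_\Omega h\|^2,\qquad h\in L^\infty(\omega).$$

Clearly $D\subset D'$ implies $Q_D\le Q_{D'}$. We will need the converse.

**Proposition 2.4.** *Let $D,D'\subset\Omega$ be open sets containing $\omega$. Suppose that $D$ is connected and that $\sigma$ has the UCP in $D$. If $Q_D\le Q_{D'}$, then $D\setminus D'$ has Lebesgue measure zero.*

*Proof.* Let $W$ be the component of $D\cap D'$ that contains $\omega$. For $v=(I-P_W)G_\Omega h$ with $h\in L^\infty(\omega)$ we have $\|P_Dv\|^2=Q_D(h)-Q_W(h)$, and likewise for $D'$. By Lemma 2.3,

$$\|P_Dv\|\le\|P_{D'}v\|\qquad\text{for all }v\in\mathcal K(W).\tag{2.2}$$

Put $k:=(I-P_W)G_\Omega\chi_\omega\in\mathcal K(W)$. Given $\zeta\in C_c^\infty(D)$, define $k_\zeta\in H_0^1(\Omega)$ by

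$$a(k_\zeta,v)=a(k,\zeta v)\qquad\text{for all }v\in H_0^1(\Omega).$$

Multiplication by $\zeta$ leaves $H_0^1(W)$ and $N(W)$ invariant, so $k_\zeta\in\mathcal K(W)$.

If $v\in C_c^\infty(D')$, then $\zeta v\in C_c^\infty(D\cap D')$. Since $W$ is a component of $D\cap D'$, this function lies in $H_0^1(W)+N(W)$, and $a(k_\zeta,v)=0$. Hence $P_{D'}k_\zeta=0$, and (2.2) gives $P_Dk_\zeta=0$. Testing with $v\in C_c^\infty(D)$ such that $v=1$ on $\operatorname{supp}\zeta$, we obtain $a(k,\zeta)=0$.

As $\zeta$ was arbitrary, $P_Dk=0$, that is, $G_D\chi_\omega=G_W\chi_\omega$. The left-hand side is positive on $D$, and the right-hand side vanishes a.e. outside $W\subset D'$. ∎

## 3. Properties of the obstacle problem

The state $S(u)$ is the unique minimizer over $K$ of

$$\mathcal J_u(v):=\tfrac12\|v\|^2+\int_\Omega(\rho-u)v .$$

The map $S\colon L^2(\omega)\to H_0^1(\Omega)$ is Lipschitz continuous and increasing, see [24, Sect. 3]. Moreover, (1.1) shows that $S(u)=0$ if and only if $u\le\rho$.

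### 3.1. The inactive set

The next lemma is essentially known; for (3.2) with measurable coefficients see Blank and Hao [5]. We include a short proof.

**Lemma 3.1.** *Let $0\le u\in L^\infty(\omega)$ and $y=S(u)$. Then $y$ is continuous on $\overline\Omega$ and zero on $\partial\Omega$, so $D(u)$ is open. We have*

$$y=G_{D(u)}(u-\rho),\qquad y\ge G_D(u-\rho)\quad\text{for every open }D\subset\Omega.\tag{3.1}$$

*If $u>\rho$ a.e. on $\omega$, then $D(u)$ is connected and contains $\omega$, and*

$$Ly=u-\rho\chi_{D(u)}\quad\text{in }\Omega.\tag{3.2}$$

*Proof.* Consider the strictly convex functional $\frac12\|v\|^2+\int\rho v^+-\int uv$ on $H_0^1(\Omega)$. It does not increase when $v$ is replaced by $v^+$, so its minimizer is $y$. The optimality condition reads

$$Ly=u-\rho\theta,\qquad 0\le\theta\le1,\qquad \theta=1\text{ a.e. on }\{y>0\}.$$

Now (F3) gives the continuity, and (F1) gives the identity in (3.1). For $z:=G_D(u-\rho)$ we have $(z-y)^+\in H_0^1(D)$ by (F1), and

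$$\|(z-y)^+\|^2=-\int\rho(1-\theta)(z-y)^+\le0 .$$

This proves (3.1).

Let $u>\rho$ on $\omega$. Then $y\ge G_\omega(u-\rho)>0$ in $\omega$. On a component $D'$ of $D(u)$ that does not contain $\omega$, we would have $y=-G_{D'}\rho<0$. So $D(u)$ is connected.

For (3.2) it remains to show that $Ly=0$ a.e. on $\{y=0\}$. Let $x\in\Omega$ be a density point of this set and a Lebesgue point of $Ly$. Since $y\ge0$, $y(x)=0$ and $Ly$ is bounded, the Harnack inequality [13, Thms. 8.17, 8.18] gives $y\le Cr^2$ on $B_{2r}(x)$ for small $r$. The Caccioppoli inequality then gives $\|\nabla y\|_{L^2(B_r(x))}\le Cr^{1+d/2}$. Take $\zeta\in C_c^\infty(B_1(0))$ with $\int\zeta=1$. By (F2),

$$\Big|\int (Ly)\,\zeta\big(\tfrac{\cdot-x}{r}\big)\Big|\le Cr^{-1}\,r^{1+d/2}\,|B_r(x)\cap D(u)|^{1/2}=o(r^d).$$

Hence $(Ly)(x)=0$. ∎

### 3.2. One-sided derivatives

In our notation, (1.2) says that $\Xi(u;h)=G_{D(u)}h$. We need the monotone approximation of [24] only in the following elementary form.

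**Lemma 3.2.** *Let $u,h\in L^\infty(\omega)$ with $u\ge0$ and $u+\varepsilon h\ge0$ for small $\varepsilon>0$. Put*

$$z_\varepsilon:=\varepsilon^{-1}\big(S(u+\varepsilon h)-S(u)\big).$$

*If all weak accumulation points of $z_\varepsilon$ for $\varepsilon\downarrow0$ lie in $H_0^1(D(u))$, then $z_\varepsilon\rightharpoonup\Xi(u;h)$. This is the case if $h\le0$.*

*Proof.* By (3.1),

$$S(u+\varepsilon h)\ge S(u)+\varepsilon\,G_{D(u)}h.\tag{3.3}$$

So every compact subset of $D(u)$ lies in $D(u+\varepsilon h)$ for small $\varepsilon$. For $\varphi\in C_c^\infty(D(u))$ and small $\varepsilon$, it follows that $a(z_\varepsilon,\varphi)=\int h\varphi$. The family $(z_\varepsilon)$ is bounded, and each weak accumulation point in $H_0^1(D(u))$ therefore solves (1.2).

If $h\le0$, then $0\le S(u+\varepsilon h)\le S(u)$, and $z_\varepsilon\in H_0^1(D(u))$ by (F1). ∎

A Lipschitz curve in a Hilbert space is the integral of its a.e. derivative, and Lemma 3.2 identifies the left derivative of $S$ along increasing segments. Thus

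$$S(u')-S(u)=\int_0^1\Xi\big(u+s(u'-u);\,u'-u\big)\,ds\qquad\text{for }0\le u\le u'\text{ in }L^\infty(\omega).\tag{3.4}$$

## 4. The chain $t\mapsto H_0^1(D(u_t))$

In this section we fix a finite $M>\|\rho\|_{L^\infty(\omega)}$ and put

$$\bar u:=M\chi_\omega,\qquad \bar y:=S(\bar u),\qquad O:=D(\bar u),\qquad H:=H_0^1(O).$$

Let $\mathcal A$ be the set of $u\in L^\infty(\omega)$ with $\rho+\delta\le u\le M-\delta$ on $\omega$ for some $\delta>0$. It is open in $L^\infty(\omega)$. For $u\in\mathcal A$, the set $D(u)$ is connected and $\omega\subset D(u)\subset O$. We follow the controls

$$u_t:=\big((1-t)\rho+tM\big)\chi_\omega,\qquad 0\le t\le1,$$

and abbreviate $y_t:=S(u_t)$, $D_t:=D(u_t)$, $P_t:=P_{D_t}$ and $G_t:=G_{D_t}$.

We have $y_0=0$, and $u_t\in\mathcal A$ for $0<t<1$. The sets $D_t$ increase with $t$. By (3.3), applied at $\bar u$, they exhaust $O$ as $t\uparrow1$. Hence

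$$P_tv\to v\quad\text{as }t\uparrow1\qquad\text{for all }v\in H.\tag{4.1}$$

We call $t\in(0,1)$ *regular* if $H_0^1(D_t)=\bigcap_{s>t}H_0^1(D_s)$.

**Lemma 4.1.** *All but countably many $t\in(0,1)$ are regular. For regular $t$ and every $h\in L^\infty(\omega)$,*

$$\varepsilon^{-1}\big(S(u_t+\varepsilon h)-S(u_t)\big)\rightharpoonup G_th\qquad\text{as }\varepsilon\downarrow0.$$

*Proof.* The orthogonal complements of $H_0^1(D_t)$ in $\bigcap_{s>t}H_0^1(D_s)$ are mutually orthogonal for different $t$. Since $H$ is separable, only countably many of them are nontrivial.

For $s>t$ and small $\varepsilon$ we have $u_t+\varepsilon h\le u_s$, so the difference quotient lies in $H_0^1(D_s)$. For regular $t$, its weak accumulation points therefore lie in $H_0^1(D_t)$, and Lemma 3.2 applies. ∎

The next result expresses that the free boundary does not jump over any part of $O$. It relies on the positivity of $\rho$.

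**Proposition 4.2.** *Let $v\in H$ satisfy $v\ge0$ on $\omega$. Suppose that $(I-P_t)v\ge0$ on $D_t$ for all $t$ in a dense set $\mathcal T\subset(0,1)$. Then $v\ge0$.*

*Proof.* For $t\in\mathcal T$ put $w_t:=v^--((I-P_t)v)^-$. This function equals $v^-$ a.e. on $D_t$ and vanishes q.e. outside $D_t$. Hence

$$w_t=v^-\chi_{D_t}\in H_0^1(D_t).$$

Set $w_0:=0$. Fix $\tau\in\mathcal T$ and $\delta>0$, and choose $0=t_0<t_1<\dots<t_n=\tau$ with $t_1,\dots,t_n\in\mathcal T$ and $t_i-t_{i-1}\le\delta$. The functions

$$e_i:=w_{t_i}-w_{t_{i-1}}=v^-\chi_{D_{t_i}\setminus D_{t_{i-1}}}\in H_0^1(D_{t_i})$$

vanish on $\omega$. By (F2) they are mutually orthogonal, and $a(y_{t_{i-1}},e_i)=0$. Using (3.1) and the Lipschitz continuity of $S$, we find

$$\int\rho\,e_i=-a(y_{t_i},e_i)=-a(y_{t_i}-y_{t_{i-1}},e_i)\le C(t_i-t_{i-1})\|e_i\|.$$

Summation and the Cauchy–Schwarz inequality give

$$\int_{D_\tau}\rho\,v^-\le C\sqrt\delta\,\|w_\tau\|.$$

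Letting $\delta\downarrow0$ shows that $v^-=0$ on $D_\tau$. Finally let $\tau\uparrow1$. ∎

**Corollary 4.3.** *Suppose that $\sigma$ has the UCP in $O$. Then the functions $G_th=\Xi(u_t;h)$ with $0<t<1$ and $h\in L^\infty(\omega)$ span a dense subspace of $H$. So do the states $S(u)$ with $u\in\mathcal A$.*

*Proof.* Let $v\in H$ be orthogonal to all $G_th$. By (2.1), $P_tv=0$ on $\omega$, and by (4.1), $v=0$ on $\omega$. So $(I-P_t)v$ is harmonic in the connected set $D_t$ and vanishes on $\omega$. By the UCP it vanishes on $D_t$. Proposition 4.2, applied to $\pm v$, gives $v=0$.

The closed span of the states is weakly closed. By Lemma 3.2 it contains $G_th$ for $h\le0$, and hence for all $h$. ∎

## 5. Identification of the medium

We now consider two media and mark the objects belonging to them by an index $j\in\{1,2\}$. In subsections 5.1–5.3 we assume that $\max_j\|\rho_j\|_{L^\infty(\omega)}<M<\infty$, that $\sigma_j$ has the UCP in $O_j$, and that

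$$S_1(u)=S_2(u)\ \text{ on }\omega\qquad\text{for all }u\in L^\infty(\omega)\text{ with }0\le u\le M.\tag{5.1}$$

### 5.1. A unitary map between the energy spaces

We first observe that $\rho_1=\rho_2$ on $\omega$. For $u=\rho_1\chi_\omega$ we have $S_1(u)=0$, so $y:=S_2(u)$ vanishes on $\omega$. Comparing its energy with that of the zero function gives $\frac12a_2(y,y)+\int\rho_2y\le0$. Hence $y=0$, and thus $\rho_1\le\rho_2$ on $\omega$. The reverse inequality follows by symmetry. In particular, $\mathcal A$ and $u_t$ are the same for both media.

By (5.1), Lemma 3.2 and linearity in $h$,

$$\Xi_1(u;h)=\Xi_2(u;h)\ \text{ on }\omega\qquad\text{for all }u\in\mathcal A,\ h\in L^\infty(\omega).\tag{5.2}$$

**Proposition 5.1.** *There is a unitary map $T\colon H_1\to H_2$ with $T\bar y_1=\bar y_2$ such that, for all $v\in H_1$ and $0<t<1$,*

$$Tv=v\ \text{ on }\omega,\qquad TP_t^1v=P_t^2Tv,\qquad \int\rho_2\,Tv=\int\rho_1v.\tag{5.3}$$

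*Proof.* For $0<s\le t<1$ we have $G_s^jh\in H_0^1(D_t^j)$, and therefore

$$a_j(G_s^jh,G_t^jh')=\int_\omega h'\,G_s^jh .$$

By (5.2), the right-hand side does not depend on $j$. By Corollary 4.3, there is thus a unique unitary map $T$ with $TG_t^1h=G_t^2h$ for all $t$ and $h$.

The first two identities in (5.3) hold for $v=G_s^1h$, by (5.2) and because $P_tG_s=G_{\min(s,t)}$. By density they hold for all $v$.

Formula (3.4) gives $\bar y_j=\int_0^1G_t^j(\bar u-u_0)\,dt$, so $T\bar y_1=\bar y_2$. Letting $t\uparrow1$ in $TG_t^1\bar u=G_t^2\bar u$ gives $TG^1_{O_1}\bar u=G^2_{O_2}\bar u$. By (3.1) we have $G^j_{O_j}\rho_j=G^j_{O_j}\bar u-\bar y_j$. Hence $TG^1_{O_1}\rho_1=G^2_{O_2}\rho_2$, and taking inner products with $Tv$ gives the last identity. ∎

### 5.2. Preservation of the order

The map $T$ was constructed from a single family of controls. We now use nearby controls that enlarge the inactive set although they are, in general, not larger than $u_t$.

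**Proposition 5.2.** *For $v\in H_1$ we have $v\ge0$ if and only if $Tv\ge0$.*

*Proof.* By symmetry it suffices to show that $Tv\ge0$ implies $v\ge0$. Let $t$ be regular for both media, and write $D:=D_t^1$. Fix $\varphi\in C_c(D)$ with $\varphi\ge0$ and $\varphi\ne0$.

*Step 1: Perturbations in the first medium.* In this step all operators belong to the first medium. Choose a ball $B\Subset\omega$ and open sets $W\Subset W'\Subset D$ such that $W$ is connected and contains $B$ and $\operatorname{supp}\varphi$. By Lemma 2.3 there are $h_n\in L^\infty(B)$ with

$$(I-P_W)G_{\Omega_1}h_n\to(I-P_W)G_{\Omega_1}\varphi.\tag{5.4}$$

Applying $P_D$, we see that $G_Dh_n\to G_D\varphi$ in $L^2(D\setminus\overline W)$. These functions are harmonic in $D\setminus\overline W$, so the convergence is uniform on $\partial W'$, where $G_D\varphi$ is positive. After discarding finitely many $n$, Lemma 2.1 gives

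$$G_Dh_n\ge0\quad\text{on }D\setminus W'.$$

Fix $n$. The state $y_t^1$ is positive on $D$ and bounded away from zero on $W'$, and $G_Dh_n$ is bounded. So $y_t^1+\varepsilon G_Dh_n>0$ on $D$ for small $\varepsilon>0$. By (3.3),

$$D^1(u_t)\subset D^1(u_t+\varepsilon h_n).\tag{5.5}$$

*Step 2: Transfer to the second medium.* For small $\varepsilon$ we have $u_t+\varepsilon h_n\in\mathcal A$. Hence (5.2) and (5.5) give

$$Q^2_{D^2(u_t)}=Q^1_{D^1(u_t)}\le Q^1_{D^1(u_t+\varepsilon h_n)}=Q^2_{D^2(u_t+\varepsilon h_n)}.$$

By Proposition 2.4, $D^2(u_t)\subset D^2(u_t+\varepsilon h_n)$ up to a null set. In view of (3.2), the quotient $z_\varepsilon:=\varepsilon^{-1}(S_2(u_t+\varepsilon h_n)-S_2(u_t))$ satisfies

$$L_2z_\varepsilon=h_n-\varepsilon^{-1}\rho_2\big(\chi_{D^2(u_t+\varepsilon h_n)}-\chi_{D^2(u_t)}\big)\le h_n .$$

We test with $Tv\ge0$ and let $\varepsilon\downarrow0$. Lemma 4.1 and (2.1) yield

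$$\int_\omega h_n\,(I-P_t^2)Tv\ge0.\tag{5.6}$$

*Step 3: Conclusion.* By (5.3), $(I-P_t^2)Tv=(I-P_t^1)v$ on $\omega$. So (5.6) says that

$$a_1\big((I-P_t^1)G^1_{\Omega_1}h_n,\,v\big)\ge0 .$$

Applying $I-P_t^1$ to (5.4) shows that $(I-P_t^1)G^1_{\Omega_1}h_n\to(I-P_t^1)G^1_{\Omega_1}\varphi$. In the limit we obtain

$$\int\varphi\,(I-P_t^1)v\ge0 .$$

Since $\varphi$ was arbitrary, $(I-P_t^1)v\ge0$ on $D_t^1$. This holds for all but countably many $t$. Moreover, $v=Tv\ge0$ on $\omega$. Proposition 4.2 gives $v\ge0$. ∎

### 5.3. From the order isomorphism to a change of variables

By Proposition 5.2, $T$ and $T^{-1}$ commute with the pointwise maximum, the pointwise minimum and the absolute value.

**Proposition 5.3.** *There is a change of variables $F\colon O_1\to O_2$ with $F=\mathrm{id}$ on $\omega$. The derivatives of $F$ and $F^{-1}$ are bounded in terms of the upper and lower bounds of $\sigma_j$ and $\rho_j$.*

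*Proof. Step 1: A lattice of continuous functions.* Let $\mathcal E_j:=\{G^j_{O_j}g:g\in L^\infty(O_j)\}$. A function $v\in H_j$ belongs to $\mathcal E_j$ if and only if there is $C$ with

$$|a_j(v,w)|\le C\int\rho_j|w|\qquad\text{for all }w\in H_j.$$

By (5.3) and $|Tw|=T|w|$, we get $T\mathcal E_1=\mathcal E_2$.

Let $\mathcal L_j\subset H_j$ be the vector lattice generated by $\mathcal E_j$. Its elements are bounded and continuous in $O_j$, and $T\mathcal L_1=\mathcal L_2$. Let $\mathcal L_j^c$ be the cone of its nonnegative elements with compact support in $O_j$. Taking positive parts in Lemma 2.2, we see that for every $x\in O_j$ this cone contains functions of arbitrarily small support that are positive at $x$.

*Step 2: $T$ preserves the supremum norm.* For $b\in\mathcal L_1^c$ let $V_b:=\{Tb>0\}\subset O_2$, and let $V$ be the union of these open sets.

Every $\varphi\in C_c^\infty(O_1)$ satisfies $|\varphi|\le b$ for some $b\in\mathcal L_1^c$. Then $|T\varphi|\le Tb$, and $T\varphi\in H_0^1(V)$ by (F1). By density, $H_0^1(V)=H_2$. If $V'$ is a component of $V$, the function $G^2_V\chi_{V'}=G^2_{O_2}\chi_{V'}$ vanishes a.e. outside $V'$ and is positive on $O_2$. So $V$ is connected and $O_2\setminus V$ is a null set.

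Choose $\eta_n\in C_c^\infty(O_1)$ with $0\le\eta_n\le1$ such that, near any compact subset of $O_1$, we have $\eta_n=1$ for all large $n$. Fix $b\in\mathcal L_1^c$. For large $m$ and $n$ we have $\min(|\eta_n-\eta_m|,b)=0$, and hence $T\eta_n=T\eta_m$ a.e. on $V_b$. If $\zeta\in C_c^\infty(V_b)$, then $|\zeta|\le C\,Tb$ and thus $|T^{-1}\zeta|\le Cb$. Consequently

$$a_2(T\eta_n,\zeta)=a_1(\eta_n,T^{-1}\zeta)=0$$

as soon as $\eta_n=1$ near $\operatorname{supp}b$.

It follows that $\kappa:=\lim_nT\eta_n$ is a well-defined harmonic function in $V$. By (5.3) it equals $1$ on $\omega\cap V$. The UCP gives $\kappa=1$ on $V$.

Let $v\in H_1$ with $|v|\le1$. If $v$ has compact support in $O_1$, then $|v|\le\eta_n$ for large $n$, so $|Tv|\le\kappa=1$ a.e. In general, $v$ is a limit in $H_1$ of such functions, obtained by truncating smooth approximations, and again $|Tv|\le1$. By symmetry,

$$\|Tv\|_{L^\infty}=\|v\|_{L^\infty}\qquad\text{for all }v\in H_1\cap L^\infty(O_1).\tag{5.7}$$

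*Step 3: The homeomorphism.* Let $C_0(O_j)$ be the uniform closure of $C_c(O_j)$. By Lemma 3.1, $\bar y_j\in C_0(O_j)$. Hence

$$\mathcal L_j^0:=\{v\in\mathcal L_j:|v|\le C\bar y_j\text{ for some }C\}$$

is a vector sublattice of $C_0(O_j)$. It contains $\mathcal L_j^c$, so it is uniformly dense by the lattice form of the Stone–Weierstrass theorem. Since $T\bar y_1=\bar y_2$, we have $T\mathcal L_1^0=\mathcal L_2^0$.

By (5.7), this restriction of $T$ extends to a positive isometry of $C_0(O_1)$ onto $C_0(O_2)$. Again by (5.7), the extension agrees with $T$ on $H_1\cap C_0(O_1)$, and its inverse agrees with $T^{-1}$ on $H_2\cap C_0(O_2)$. The Banach–Stone theorem provides a homeomorphism $F\colon O_1\to O_2$ with

$$T^{-1}w=w\circ F\qquad\text{for all }w\in H_2\cap C_0(O_2).$$

By (5.3), $F=\mathrm{id}$ on $\omega$, and $F$ pushes the measure $\rho_1\,dx$ forward to $\rho_2\,dx$. In particular, $F$ and $F^{-1}$ preserve null sets.

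*Step 4: The coefficients.* Since $w\circ F\in H_1$ for all $w\in C_c^\infty(O_2)$, we have $F\in H^1_{\mathrm{loc}}(O_1)^d$. For bounded $w,\varphi\in H_j$, the product rule gives

$$\int\varphi\,\sigma_j\nabla w\cdot\nabla w=a_j(w,\varphi w)-\tfrac12a_j(w^2,\varphi).$$

Composition with $F$ preserves products and inner products. For $w,\varphi\in C_c^\infty(O_2)$ we therefore get

$$
\begin{aligned}
\int(\varphi\circ F)\,\sigma_1\nabla(w\circ F)\cdot\nabla(w\circ F)&=\int\varphi\,\sigma_2\nabla w\cdot\nabla w\\
&=\int(\varphi\circ F)\,\Big(\frac{\sigma_2\nabla w\cdot\nabla w}{\rho_2}\circ F\Big)\,\rho_1 .
\end{aligned}
$$

Varying $\varphi$, and choosing $w$ linear on a given relatively compact open set, we obtain

$$\frac{DF\,\sigma_1\,DF^\top}{\rho_1}=\frac{\sigma_2}{\rho_2}\circ F\qquad\text{a.e. in }O_1.\tag{5.8}$$

So $DF$ is bounded as claimed, and $F$ is locally Lipschitz. By symmetry the same holds for $F^{-1}$. The transformation formula for integrals gives $\rho_1=|\det DF|\,\rho_2\circ F$. Together with (5.8), this is (1.3). ∎

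### 5.4. Main result

**Theorem 5.4.** *Let $(\Omega_j,\sigma_j,\rho_j)$, $j=1,2$, be media, and let $\omega\subset\Omega_1\cap\Omega_2$ be nonempty, open and connected. Let $\max_j\|\rho_j\|_{L^\infty(\omega)}<M\le\infty$, and put*

$$U_M:=\{u\in L^\infty(\omega):0\le u\le M\},\qquad O_j:=\begin{cases}\{S_j(M\chi_\omega)>0\},&M<\infty,\\ \Omega_j,&M=\infty.\end{cases}$$

*Assume that $\sigma_j$ has the UCP in $O_j$ for $j=1,2$. Then the following are equivalent:*

*a) $S_1(u)=S_2(u)$ on $\omega$ for all $u\in U_M$.*

*b) $\Xi_1(u;h)=\Xi_2(u;h)$ on $\omega$ for all $u\in U_M$ and $h\in L^\infty(\omega)$.*

*c) There is a change of variables $F\colon O_1\to O_2$ with $F=\mathrm{id}$ on $\omega$.*

*In this case $F$ is unique, and $S_1(u)=S_2(u)\circ F$ on $O_1$ for all $u\in U_M$. Moreover, $F$ is the identity on every open set $\omega'\subset O_1\cap O_2$ on which $S_1(u)=S_2(u)$ for all $u\in U_M$. If $M=\infty$, then $F$ extends to a bi-Lipschitz map of $\overline{\Omega_1}$ onto $\overline{\Omega_2}$.*

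*Proof.* Assume c). By (1.3), the map $w\mapsto w\circ F$ preserves the energy inner product and the measures $\rho_j\,dx$. This is clear for Lipschitz functions with compact support, and by density the map is unitary from $H_0^1(O_2)$ onto $H_0^1(O_1)$. It also preserves the order and the values on $\omega$.

For $u\in U_M$, the state $S_j(u)$ lies in $H_0^1(O_j)$ and minimizes $\mathcal J^j_u$ over the nonnegative functions of this space. Hence $S_1(u)=S_2(u)\circ F$. Then $F(D^1(u))=D^2(u)$, and so $\Xi_1(u;h)=\Xi_2(u;h)\circ F$. This proves b).

Statement b) implies a) by (3.4) and $S_j(0)=0$.

Let $M<\infty$. Then a) implies c) by Proposition 5.3. By Corollary 4.3, the states $S_2(u)$ span a dense subspace of $H_0^1(O_2)$. So the identity $S_2(u)\circ F=S_1(u)$ determines the map $w\mapsto w\circ F$, and hence $F$. If $S_1(u)=S_2(u)$ on $\omega'$ for all $u$, the same density gives $w\circ F=w$ on $\omega'$ for all $w\in C_c^\infty(O_2)$. Thus $F=\mathrm{id}$ on $\omega'$.

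Now let $M=\infty$ and assume a). For every large finite $m$ we obtain a change of variables $F_m$ between the sets $O_j^m:=\{S_j(m\chi_\omega)>0\}$. These sets exhaust $\Omega_j$, because (3.1) gives

$$S_j(m\chi_\omega)\ge m\,G^j_{\Omega_j}\chi_\omega-G^j_{\Omega_j}\rho_j .$$

For $m'>m$, the map $F_{m'}$ takes $O_1^m$ onto $O_2^m$, so it extends $F_m$ by uniqueness. The maps $F_m$ therefore define a change of variables $F\colon\Omega_1\to\Omega_2$. Its uniqueness and the statement on $\omega'$ follow by restriction to the sets $O_j^m$. The derivatives of $F$ and $F^{-1}$ are bounded by Proposition 5.3. Since the $\Omega_j$ are Lipschitz domains, both maps are Lipschitz up to the boundary. ∎

Theorem 1.1 follows from Theorem 5.4 and Remark 1.4. For scalar coefficients no freedom remains.

**Corollary 5.5.** *In the setting of Theorem 5.4, suppose that a) holds and that $\sigma_j=\gamma_jI$ with scalar functions $\gamma_j$. Then $O_1=O_2$, and $\gamma_1=\gamma_2$ and $\rho_1=\rho_2$ a.e. on this set.*

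*Proof.* By (1.3), $DF\,DF^\top$ is a.e. a multiple of the identity. Since $F$ is a locally bi-Lipschitz homeomorphism of a connected open set, its Jacobian has constant sign. So $F$ is weakly conformal or anticonformal, and hence real analytic. This follows from Weyl's lemma for $d=2$ and from Liouville's theorem for Sobolev maps [17, Chap. 5] for $d\ge3$. As $F=\mathrm{id}$ on $\omega$, we get $F=\mathrm{id}$ on $O_1$. ∎

### 5.5. Failure without unique continuation

The UCP cannot be dropped from Theorem 5.4. The following example adapts the idea of Daudé, Kamran and Nicoleau [8] to (1.1).

**Proposition 5.6.** *Let $d\ge3$. There are two media on a ball $\Omega$, with matrices that are Hölder continuous with every exponent below one, and a ball $\omega\subset\Omega$, such that a) in Theorem 5.4 holds with $M=\infty$ and c) fails.*

*Proof.* Mandache [20] constructed a symmetric uniformly elliptic matrix $\sigma$ on $\mathbb R^3$, Hölder continuous with every exponent below one, and a solution $\phi\ne0$ of $\operatorname{div}(\sigma\nabla\phi)=0$ that vanishes on a half-space. Adding variables gives such a pair on $\mathbb R^d$. By Schauder theory, $\phi\in C^1$.

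Choose balls $\omega\subset\Omega$ with $\phi=0$ on $\omega$ and $\phi\not\equiv0$ on $\Omega$. Choose a smooth $\rho>0$ on $\overline\Omega$ with $\int_\Omega\rho\phi\ne0$. Let $c:=1+\varepsilon\phi$, where $\varepsilon>0$ is so small that $c>0$ on $\overline\Omega$. We compare

$$(\sigma_1,\rho_1):=(\sigma,\rho)\qquad\text{and}\qquad(\sigma_2,\rho_2):=(c^2\sigma,c\rho).$$

Since $c$ is harmonic for the first medium,

$$a_1(cv,cv)=a_2(v,v)+\int\sigma\nabla c\cdot\nabla(cv^2)=a_2(v,v)$$

for $v\in C_c^\infty(\Omega)$. By density, $a_1(cv,cv)=a_2(v,v)$ on $H_0^1(\Omega)$. As $c=1$ on $\omega$, it follows that $\mathcal J^1_u(cv)=\mathcal J_u^2(v)$. Hence $S_1(u)=c\,S_2(u)$, and a) holds.

A change of variables would give $\int\rho_1=\int\rho_2$. But these integrals differ by $\varepsilon\int\rho\phi\ne0$. ∎

### 5.6. Extension to boundary measurements

Let $\Gamma\subset\partial\Omega$ be nonempty and relatively open. Let $\psi\in H^1(\Omega)$ be an obstacle such that $\rho:=L\psi$ is bounded and has a positive essential infimum. Consider $g\in H^{1/2}(\partial\Omega)$ with $g\ge0$ and compact support in $\Gamma$. Let $y(g)$ minimize $\int_\Omega\sigma\nabla y\cdot\nabla y$ among all $y\in H^1(\Omega)$ with

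$$y\ge\psi\ \text{ in }\Omega,\qquad y=\psi+g\ \text{ on }\partial\Omega .$$

As in Lemma 3.1, $Ly(g)$ is bounded. So the conormal derivative

$$\Lambda(g):=\big(\sigma\nabla y(g)\cdot\nu\big)\big|_\Gamma$$

is defined as a functional on traces with compact support in $\Gamma$.

**Theorem 5.7.** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected Lipschitz domain. For $j=1,2$, let $\sigma_j$ be symmetric, uniformly positive definite and Lipschitz on $\overline\Omega$, and let $\psi_j$ be an obstacle as above. If $\psi_1=\psi_2$ on $\Gamma$ and $\Lambda_1=\Lambda_2$, then there is a bi-Lipschitz map $F$ of $\overline\Omega$ onto itself with $F=\mathrm{id}$ on $\Gamma$ and*

$$\sigma_2\circ F=\frac{DF\,\sigma_1\,DF^\top}{|\det DF|},\qquad\psi_2\circ F=\psi_1 .$$

*Proof. Step 1: The minimal energies agree.* Green's formula shows that $w(g):=y(g)-\psi$ minimizes $\frac12a(w,w)+\int\rho w$ among the nonnegative functions with trace $g$. Let $e(g)$ be the minimal value. Then $w(0)=0$ and $e(0)=0$.

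As in Lemma 3.1, $Lw(g)=-\rho\theta$ with $0\le\theta\le1$ and $\theta=1$ on $\{w(g)>0\}$. For admissible $g'$, convexity gives

$$
\begin{aligned}
e(g')-e(g)&\ge a\big(w(g),w(g')-w(g)\big)+\int\rho\theta\,\big(w(g')-w(g)\big)\\
&=\langle\Lambda(g)-\Lambda(0),g'-g\rangle .
\end{aligned}
$$

Applying this along the ray through $g$, we obtain $e(g)=\int_0^1\langle\Lambda(sg)-\Lambda(0),g\rangle\,ds$. Thus $e_1=e_2$.

*Step 2: Reduction to Theorem 5.4.* Near a point of $\Gamma$, the domain lies below a Lipschitz graph. We add to the graph function a small nonnegative Lipschitz function whose positivity set is a small ball. This yields a Lipschitz domain $\tilde\Omega\supset\Omega$ such that $E:=\tilde\Omega\setminus\overline\Omega$ is connected and $\overline E\cap\partial\Omega\subset\Gamma$. We extend both media by $\sigma_j:=I$ and $\rho_j:=1$ on $E$. By Remark 1.4, the extended matrices have the UCP in $\tilde\Omega$.

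Let $0\le u\in L^\infty(E)$, and let $g$ be the trace on $\partial\Omega$ of the state $S_1(u)$ of the first extended medium. Then $S_1(u)=w_1(g)$ in $\Omega$. Replacing it there by $w_2(g)$ gives a competitor for the second medium with the same energy, because $e_1=e_2$. By symmetry the two minimal energies are equal, so this competitor is $S_2(u)$. Hence $S_1(u)=S_2(u)$ on $E$.

Theorem 5.4, with $\omega=E$ and $M=\infty$, gives a bi-Lipschitz change of variables $F$ of $\tilde\Omega$ that is the identity on $\overline E$. It maps $\overline\Omega$ onto itself.

*Step 3: $F$ fixes $\Gamma$.* Let $x\in\Gamma\setminus\overline E$. We attach a second small set $E'$ at $x$, with closure disjoint from $\overline E$, and repeat Step 2 on the larger domain. For controls in $E$, the two states now agree on $E\cup E'$. By Theorem 5.4, the resulting change of variables is the identity on both sets. It therefore restricts to a change of variables of $\tilde\Omega$, which equals $F$ by uniqueness. By continuity, $F(x)=x$.

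*Step 4: The obstacle.* Let $v\in H^1(\Omega)$ have a trace with compact support in $\Gamma$. Then $v\circ F^{-1}$ has the same trace. By (1.3) and Green's formula,

$$a_1(\psi_2\circ F,v)=a_2(\psi_2,v\circ F^{-1})=\int_\Omega\rho_1v+\langle\Lambda_2(0),v\rangle=a_1(\psi_1,v).$$

The function $\psi_1-\psi_2\circ F$ vanishes on $\Gamma$, so its extension by zero to $E$ is harmonic in $\tilde\Omega$ for the first medium. By the UCP it is zero. ∎
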